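\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error estimate for the\\ HJB-POD method on a tree structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The HJB-POD method approximates the value function of a finite horizon control problem by dynamic programming on a projected tree of Euler trajectories. Alla and Saluzzi bounded its error by the time step plus the tail of the singular values of the snapshots. They assume bounded Lipschitz data, semiconcave costs and a quadratic bound on the second differences of the dynamics. Their argument rests on a first order estimate proved elsewhere by means of viscosity solutions.

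We give a short self-contained proof. It samples a control at random times and uses only the inequalities of Jensen and Gr\"onwall. The constant is independent of the dimension and of the number of controls, and only the first neglected singular value appears. As in the original argument, the snapshots must contain the discrete trajectories that start where and when the error is measured. For autonomous dynamics a single tree serves all starting times. For time-dependent dynamics we show that the condition cannot be dropped.
\end{abstract}

\begin{keyword}
Optimal control \sep Dynamic programming \sep Proper Orthogonal Decomposition \sep Tree structure \sep Error estimates \sep Randomization
\MSC[2010] 49L20 \sep 49M25 \sep 65M15
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In dynamic programming, optimal feedbacks are read off from the value function, which solves a Hamilton-Jacobi-Bellman (HJB) equation on the state space (see e.g.\ \cite{BCD97}). No grid can cover that space when the state comes from a discretized PDE. The tree structure algorithm of \cite{AFS19} works instead on the points reached by the Euler scheme. Alla and Saluzzi \cite{AS20} accelerate it by Proper Orthogonal Decomposition (POD), with the nodes of the tree as snapshots. Their main result \cite[Theorem 5.1]{AS20} compares the value function $v$ with the reduced discrete one $V^\ell$:
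\begin{equation}\label{goal}
\sup_{s\in[t,T]}|v(x,s)-V^\ell(x^\ell,s)|\le C(T)\bigg(\Big(\sum_{i\ge\ell+1}\sigma_i^2\Big)^{1/2}+\Delta t\bigg).
\end{equation}
Here the $\sigma_i$ are the singular values of the snapshot matrix. The purpose of this paper is to prove \eqref{goal} by elementary means.

The difficulty lies in the term $\Delta t$, because a measurable control may switch arbitrarily often within one time step. In \cite{AS20} this part of the estimate is quoted from \cite{SAF22}, which follows the method of Capuzzo-Dolcetta and Ishii \cite{CDI84}. One first bounds second differences of the Euler flow in space and time, and deduces that the discrete value function is semiconcave. One then doubles the variables and uses the fact that $v$ is a viscosity solution. The same route is taken in \cite{AL24} for the minimum time problem, and we refer to \cite{KS24} for a multilinear version of \eqref{goal}.

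Direct comparisons of trajectories are also known, but they give different statements. The first order bound of \cite{dFN26} assumes that the set $\{(f,L)(x,u,s):u\in U\}$ of velocities and running costs is convex. With finitely many controls, as on a tree, this forces the set to be a single point. The bound of \cite{AM26} has an additional term that measures the oscillation of the control. For nonconvex differential inclusions, order one is obtained in \cite{San09}, with constants that depend on the dimension or on the number of vector fields.

We compare a measurable control with a \emph{random} branch of the tree, obtained by evaluating the control at one random time near each grid point. The branch has variance $O(\Delta t)$. By Jensen's inequality, its mean follows the exact trajectory up to $O(\Delta t)$, and its expected cost exceeds the exact cost by at most $O(\Delta t)$. The best branch does at least as well. This approach has three advantages:
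\begin{enumerate}
\item it uses neither the HJB equation nor any regularity of a value function,
\item a single stability lemma handles both the projection and the time discretization, with constants independent of the dimension and of the number of controls,
\item it gives $\sigma_{\ell+1}$ in place of the whole tail in \eqref{goal}.
\end{enumerate}

Randomization itself is an old idea. Relaxed controls and their Markov chain approximations are treated in \cite{KD01}, and evaluation at random times is used for ODEs with measurable coefficients in \cite{Ste90}. The closest result we know is that of Jia, Ouyang and Zhang \cite{JOZ25}, who prove first order weak convergence for diffusions with regular coefficients when a stochastic policy is sampled on a grid. Our contribution is to show that one variance estimate for such a sampling replaces the viscosity argument under the assumptions of \cite{AS20}. The other two steps of our proof are adaptations. Step 1 condenses the Gr\"onwall argument of \cite{AS20}, and Step 2 is the usual comparison with piecewise constant controls (see \cite{BCD97,SAF22}).

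One point of the statement needs care. The proof in \cite{AS20} uses the fact that the discrete trajectories leaving $x$ at time $s$ are snapshots, although this is not listed among the hypotheses. We state the condition explicitly. For the tree rooted at $(x,t)$, it always holds at $s=t$, and it holds at every $s$ if the dynamics is autonomous. For time-dependent dynamics, \eqref{goal} can be false without it.

Sections \ref{sec:ocp} and \ref{sec:pod} fix the notation for the control problem and for the method. Section \ref{sec:err} contains the theorem and its proof, Section \ref{sec:ex} the counterexample, and Section \ref{sec:con} some closing comments.

\section{The optimal control problem}\label{sec:ocp}

Let $t<T$, let $\lambda\ge0$, and let $U\subset\R^m$ be nonempty and compact. The dynamics $f:\R^d\times U\times[t,T]\to\R^d$, the running cost $L:\R^d\times U\times[t,T]\to\R$ and the final cost $g:\R^d\to\R$ are Borel functions, subject to the assumptions of Section \ref{sec:err}. The Euclidean norm is denoted by $|\cdot|$.

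Given $(x,s)\in\R^d\times[t,T]$ and a measurable control $u:[s,T]\to U$, the state solves
\begin{equation}\label{ode}
\dot y(\tau)=f(y(\tau),u(\tau),\tau),\qquad y(s)=x.
\end{equation}
The cost functional and the value function are
\begin{gather*}
J_{x,s}(u):=\int_s^T e^{-\lambda(\tau-s)}L(y(\tau),u(\tau),\tau)\,d\tau+e^{-\lambda(T-s)}g(y(T)),\\
v(x,s):=\inf_u J_{x,s}(u).
\end{gather*}

\subsection{The tree structure}

Let $\Delta t=(T-t)/N$ and $t_k=t+k\Delta t$. A point $\zeta\in\R^d$, an index $0\le n\le N$ and a sequence $a=(a_n,\dots,a_{N-1})$ in $U$ determine the \emph{branch}
\begin{equation}\label{branch}
X_n=\zeta,\qquad X_{k+1}=X_k+\Delta t\,f(X_k,a_k,t_k),\quad n\le k<N.
\end{equation}
The tree $\Tr(\zeta,n)$ is the set of all points $X_n,\dots,X_N$ obtained as $a$ varies. In computations $U$ is finite, and so is the tree. As in the error analysis of \cite{AS20}, the continuous and the discrete problem have the same control set, and the tree is not pruned.

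\section{The HJB-POD method}\label{sec:pod}

\paragraph{\bf Snapshots and basis} Let $Y$ be a matrix whose columns, the snapshots, belong to $\R^d$. In \cite{AS20} they are the nodes of $\Tr(x,0)$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $Y$, continued by zeros, and let $\Psi\in\R^{d\times\ell}$ contain the first $\ell$ left singular vectors. The orthogonal projection $P:=\Psi\Psi^T$ satisfies $\|(I-P)Y\|_2=\sigma_{\ell+1}$. Hence
\begin{equation}\label{proj}
|z-Pz|\le\sigma_{\ell+1}\qquad\text{for every snapshot }z.
\end{equation}
We write $x^\ell:=\Psi^Tx$.

\paragraph{\bf The reduced value function} For $\xi\in\R^\ell$ set $V^\ell(\xi,T):=g(\Psi\xi)$. For $s\in[t_k,t_{k+1})$, with $\alpha:=t_{k+1}-s$, set
\begin{equation}\label{dpp}
V^\ell(\xi,s):=\inf_{b\in U}\Big\{\alpha L(\Psi\xi,b,s)+e^{-\lambda\alpha}\,V^\ell\big(\xi+\alpha\Psi^Tf(\Psi\xi,b,s),t_{k+1}\big)\Big\}.
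\end{equation}
This is the function that appears in \eqref{goal}.

\section{Error estimates for the HJB-POD method}\label{sec:err}

The assumptions on the data are those of \cite{AS20}. They are required for all values of the arguments at which the functions are defined. The data are bounded,
\begin{equation}\label{A1}
|f|\le M_f,\qquad |L|\le M_L,\qquad |g|\le M_g,
\end{equation}
and Lipschitz continuous in the state,
\begin{equation}\label{A2}
\begin{aligned}
|f(x,u,s)-f(z,u,s)|&\le L_f|x-z|,\\
|L(x,u,s)-L(z,u,s)|&\le L_L|x-z|,\\
|g(x)-g(z)|&\le L_g|x-z|.
\end{aligned}
\end{equation}
Their second differences satisfy
\begin{equation}\label{A3}
\begin{aligned}
|f(x+z,u,s+\tau)-2f(x,u,s)+f(x-z,u,s-\tau)|&\le C_f(|z|^2+\tau^2),\\
L(x+z,u,s+\tau)-2L(x,u,s)+L(x-z,u,s-\tau)&\le C_L(|z|^2+\tau^2),\\
g(x+z)-2g(x)+g(x-z)&\le C_g|z|^2.
\end{aligned}
\end{equation}

Let $t_n$ be the first grid time with $t_n\ge s$. We say that the snapshots \emph{cover} $(x,s)$ if they include $\Tr(\zeta,n)$ for some $\zeta$ with $|\zeta-x|\le M_f\Delta t$. This holds whenever they include the Euler trajectories that leave $x$ at time $s$: take $\zeta=x+(t_n-s)f(x,b,s)$ with any $b\in U$.

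\begin{teo}\label{main}
Assume \eqref{A1}--\eqref{A3}. There is a constant $C(T)$, depending only on $T-t$, $\lambda$ and the constants in these assumptions, such that
\begin{equation}\label{est}
|v(x,s)-V^\ell(x^\ell,s)|\le C(T)\,(\sigma_{\ell+1}+\Delta t)
\end{equation}
for every $(x,s)$ covered by the snapshots. In particular:
\begin{enumerate}
\item[(i)] if the snapshots include $\Tr(x,0)$, then \eqref{est} holds at $s=t$;
\item[(ii)] if in addition $f$ does not depend on time, then \eqref{goal} holds;
\item[(iii)] for general $f$, \eqref{goal} holds if the snapshots include $\Tr(x,n)$ for $0\le n\le N$.
\end{enumerate}
\end{teo}

We use the inequalities of Jensen and Gr\"onwall in the following forms. For a random vector $\xi$ we write $\Var\xi:=\E|\xi-\E\xi|^2$.

\begin{lem}\label{jensen}
Let $D$ be $\R^d$ or $[t,T]$, and let $\xi$ be a bounded random variable in $D$. Let $\psi:D\to\R$ be bounded, with $\psi(p+q)-2\psi(p)+\psi(p-q)\le K|q|^2$ whenever $p\pm q\in D$. Then
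\[
\E\psi(\xi)\le\psi(\E\xi)+\tfrac K2\Var\xi .
\]
If instead $\psi$ is bounded and vector valued, and its second differences have norm at most $K|q|^2$, then $|\E\psi(\xi)-\psi(\E\xi)|\le\frac K2\Var\xi$.
\end{lem}

\begin{proof}
The function $\psi-\frac K2|\cdot|^2$ is midpoint concave and locally bounded, hence concave, and Jensen's inequality gives the first claim. For the second, apply the first to $e\cdot\psi$ for every unit vector $e$.
\end{proof}

\begin{lem}\label{gronwall}
Let $F_j:\R^d\to\R^d$ be $L_f$-Lipschitz maps and let $c\in\R^d$. Any two sequences that satisfy
\[
\Big|p_k-c-\Delta t\sum_{j=n}^{k-1}F_j(p_j)\Big|\le\delta,\qquad n\le k\le N,
\]
differ by at most $2\delta e^{L_f(T-t)}$ at each index.
\end{lem}

\begin{proof}
Their distances $e_k$ satisfy $e_k\le2\delta+L_f\Delta t\sum_{j=n}^{k-1}e_j$. By induction, $e_k\le2\delta(1+L_f\Delta t)^{k-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
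Write $h=\Delta t$ and $\sigma=\sigma_{\ell+1}$. The constants in $O(\cdot)$ depend only on the quantities named in the theorem, and sums over $j<k$ start at $j=n$. Fix a covered pair $(x,s)$, with its $n$ and $\zeta$. Put $w(\tau)=e^{-\lambda(\tau-s)}$ and $w_j=w(t_j)$. For any sequence of states $z=(z_n,\dots,z_N)$ and any sequence of controls $a$, let
\[
S(z,a):=h\sum_{j<N}w_jL(z_j,a_j,t_j)+w_Ng(z_N).
\]
By \eqref{A2},
\begin{equation}\label{lip}
S(z,a)-S(z',a)=O\big(\max_k|z_k-z_k'|\big).
\end{equation}
We compare both $V^\ell$ and $v$ with
\[
W:=\inf_aS(X,a),
\]
where $X$ is the branch \eqref{branch} determined by $a$. For a solution $y$ of \eqref{ode} we write $y_j=y(t_j)$, and $S(y,a)$ refers to these values. Note that
\begin{equation}\label{freeze}
y(\tau)=y_j+O(h),\qquad w(\tau)=w_j+O(h)\qquad\text{if }|\tau-t_j|\le h.
\end{equation}

\medskip\noindent
\emph{Step 1: $V^\ell(x^\ell,s)=W+O(\sigma+h)$.}
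Unrolling \eqref{dpp} shows that $V^\ell(x^\ell,s)$ is the infimum over $b$ and $a$ of $(t_n-s)L(Px,b,s)+S(z,a)$, where
\[
z_k=Px+(t_n-s)Pf(Px,b,s)+h\sum_{j<k}Pf(z_j,a_j,t_j).
\]
The two terms with the factor $t_n-s$ are $O(h)$. The branch $X$ consists of snapshots, so by \eqref{proj} it nearly solves the same recursion:
\[
X_k=PX_k+O(\sigma)=Px+h\sum_{j<k}Pf(X_j,a_j,t_j)+O(\sigma+h).
\]
Lemma \ref{gronwall} gives $z_k-X_k=O(\sigma+h)$, and the claim follows from \eqref{lip}.

\medskip\noindent
\emph{Step 2: $v(x,s)\le W+O(h)$.}
Given $a$, choose a control $u$ that equals $a_j$ on $I_j:=[t_j-\frac h2,t_j+\frac h2)\cap[s,T]$ for $n\le j<N$, and let $y$ be its trajectory. For $n<j<N$, the uniform distribution on $I_j$ has mean $t_j$ and variance at most $h^2$. Hence \eqref{freeze} and Lemma \ref{jensen}, applied in the time variable, give
\begin{align*}
\int_{I_j}f(y(\tau),a_j,\tau)\,d\tau&=hf(y_j,a_j,t_j)+O(h^2),\\
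\int_{I_j}w(\tau)L(y(\tau),a_j,\tau)\,d\tau&\le hw_jL(y_j,a_j,t_j)+O(h^2).
\end{align*}
The intervals $I_j$ with $n<j<k$ fill $[s,t_k]$ up to a set of length at most $2h$. Since $f$ and $L$ are bounded, summation yields
\[
y_k=x+h\sum_{j<k}f(y_j,a_j,t_j)+O(h),\qquad J_{x,s}(u)\le S(y,a)+O(h).
\]
By Lemma \ref{gronwall}, $y_k-X_k=O(h)$. So \eqref{lip} gives $v(x,s)\le S(X,a)+O(h)$ for every $a$.

\medskip\noindent
\emph{Step 3: $W\le v(x,s)+O(h)$.}
Let $u$ be any measurable control, extended to $\R$ by a constant value in $U$, and let $y$ be its trajectory. Consider the hat functions $\varphi_j(\tau):=\max\{0,1-|\tau-t_j|/h\}$. For $n\le j<N$, draw independent times $\tau_j$ with densities $\varphi_j/h$, and set
\[
a_j:=u(\tau_j),\qquad F_j(z):=\E f(z,a_j,t_j).
\]
Each $F_j$ inherits from $f$ the bounds \eqref{A1}--\eqref{A3} in the state variable.

We first look at the exact trajectory. For $\tau\in[t_n,T]$, the weights $\varphi_j(\tau)$ define a probability distribution on $\{t_n,\dots,t_N\}$ with mean $\tau$ and variance at most $h^2$. Hence Lemma \ref{jensen} in the time variable and \eqref{freeze} give
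\begin{align*}
f(y(\tau),u(\tau),\tau)&=\sum_{j=n}^N\varphi_j(\tau)f(y_j,u(\tau),t_j)+O(h),\\
w(\tau)L(y(\tau),u(\tau),\tau)&\ge\sum_{j=n}^N\varphi_j(\tau)w_jL(y_j,u(\tau),t_j)-O(h).
\end{align*}
Integrate over $[t_n,t_k]$, with $k=N$ in the second line. Each hat with $n<j<k$ is integrated in full and produces $h$ times an expectation. The two end hats and the interval $[s,t_n]$ contribute $O(h)$. Therefore
\begin{equation}\label{exact}
y_k=x+h\sum_{j<k}F_j(y_j)+O(h),\qquad \E S(y,a)\le J_{x,s}(u)+O(h).
\end{equation}

Now let $X$ be the random branch determined by $a$, and let $\bar X_k:=\E X_k$. Since $a_k$ is independent of $X_k$, the conditional mean of $X_{k+1}$ given $X_k$ is $X_k+hF_k(X_k)$, and its conditional variance is at most $h^2M_f^2$. Any $K$-Lipschitz map $G$ satisfies $\Var G(X_k)\le\E|G(X_k)-G(\bar X_k)|^2\le K^2\Var X_k$. The law of total variance thus gives
\[
\Var X_{k+1}\le(1+hL_f)^2\Var X_k+h^2M_f^2 .
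\]
As $\Var X_n=0$, we obtain
\begin{equation}\label{var}
\Var X_k\le(T-t)M_f^2\,e^{2L_f(T-t)}\,h .
\end{equation}

By \eqref{var} and Lemma \ref{jensen}, now in the state variable,
\[
\bar X_k=\zeta+h\sum_{j<k}\E F_j(X_j)=x+h\sum_{j<k}F_j(\bar X_j)+O(h).
\]
This is the recursion in \eqref{exact}, so $\bar X_k-y_k=O(h)$ by Lemma \ref{gronwall}. Finally, apply Lemma \ref{jensen} to $g$ and to the functions $z\mapsto\E L(z,a_j,t_j)$, using again \eqref{var} and the independence of $a_j$ and $X_j$. Together with \eqref{lip} and \eqref{exact}, this yields
\begin{align*}
W\le\E S(X,a)&\le\E S(\bar X,a)+O(h)\\
&\le\E S(y,a)+O(h)\le J_{x,s}(u)+O(h).
\end{align*}
Taking the infimum over $u$ completes Step 3.

\medskip
The three steps prove \eqref{est}. For (i)--(iii), take $\zeta=x$ and use $\sigma_{\ell+1}^2\le\sum_{i\ge\ell+1}\sigma_i^2$. In case (ii), note that $\Tr(x,n)\subset\Tr(x,0)$ for every $n$ when $f$ does not depend on time.
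\end{proof}

\begin{rmk}
The snapshots enter only through \eqref{proj} in Step 1. For finite $U$, each of the two inequalities of that step needs \eqref{proj} along a single optimal branch, just as in \cite{AS20}. If $\Psi$ is the identity matrix, no snapshots are needed. With $\zeta=x$, the proof then gives the first order estimate of \cite{SAF22} for the unreduced scheme, on all of $\R^d\times[t,T]$ and for any compact $U$.
\end{rmk}

\section{A test case for the condition on the snapshots}\label{sec:ex}

If $f$ depends on time and the snapshots are only the nodes of $\Tr(x,0)$, the supremum in \eqref{goal} need not be small. Take $d=2$, $[t,T]=[0,1]$, $U=\{0\}$, $\lambda=0$, $x=(0,0)$ and
\[
f(y,u,\tau)=\big(1,\ \sin(\tau-y_1)\big),\qquad L=0,\qquad g(y)=\sin y_2,
\]
where $y_1,y_2$ now denote the coordinates of $y$. Assumptions \eqref{A1}--\eqref{A3} hold.

The nodes of $\Tr(x,0)$ are the points $(t_k,0)$. For $\ell=1$ we therefore have $\Psi=\pm(1,0)^T$, $\sigma_2=0$ and $V^\ell\equiv0$. The exact trajectory that leaves $x$ at time $s$ is $y(\tau)=(\tau-s)(1,\sin s)$. Hence
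\[
|v(x,\tfrac12)-V^\ell(x^\ell,\tfrac12)|=\sin\big(\tfrac12\sin\tfrac12\big)>0
\]
for every $\Delta t$, while the right hand side of \eqref{goal} equals $C(T)\Delta t$. So no proof of \eqref{goal} for time-dependent dynamics can do without a condition on the later starting times.

\section{Conclusions}\label{sec:con}

We have derived the error estimate of \cite{AS20} from the variance bound \eqref{var} and two classical inequalities. The assumptions on the data are unchanged, and the condition on the snapshots has been made explicit. As in the original theorem, the estimate does not account for pruning, for the empirical interpolation of the nonlinear term, or for the replacement of a continuum of controls by a finite set.

\end{document}
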